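# Sharp Limits on Bias Correction for Entropy Confidence Intervals on Infinite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual confidence interval for entropy takes its width from the plug-in standard deviation. This paper studies how much the choice of center can improve its coverage on an infinite alphabet. If $\sum p_k^{\beta_0}<\infty$ for some $\beta_0<1$, we prove a lower bound, of larger order than $1/n$, on the undercoverage left by any estimator. It holds for infinitely many $n$ at a dense set of members of the family $p_k^\beta/\sum_j p_j^\beta$. For $p_k\propto\exp(-\beta k^\gamma)$ with $0<\gamma<1$, the bound has the exact constant, and the Miller–Madow and jackknife estimators attain it if and only if $\gamma>1/3$. They also attain it for geometric distributions with ratio at least $1/2$. Under a tail condition that includes these cases, the ratio of the coverage errors of the jackknife and the plug-in is infinitely often at least $(9-o(1))/\ln^2n$ in absolute value, and the constant 9 is best possible.

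**Keywords:** entropy; confidence interval; coverage error; Miller–Madow estimator; jackknife estimator; lower bound

**MSC:** Primary 62G15; 62G20; 62E20

## 1. Introduction

Consider a distribution $\mathbf p=\{p_k;k\ge1\}$ on a countably infinite alphabet, with every $p_k>0$. We identify the letters with the positive integers and set

$$H=-\sum_kp_k\ln p_k,\qquad \sigma^2=\sum_kp_k\ln^2p_k-H^2 .$$

Given an iid sample $X_1,\dots,X_n$, let $Y_k$ be the count of letter $k$. Replacing $p_k$ by $\hat p_k=Y_k/n$ gives the plug-in estimators $\hat H$ and $\hat\sigma^2$.

Normal laws for $\hat H$ beyond fixed finite alphabets were obtained in [1,2]. Chen, Grabchak, Stewart, Zhang and Zhang [3] extended them to the Miller–Madow estimator $\hat H_{MM}$ of [4] and the jackknife estimator $\hat H_{JK}$ of [5]. With $T$ any of the three, these laws justify the interval

$$\left[\,T-z\hat\sigma/\sqrt n,\ T+z\hat\sigma/\sqrt n\,\right],\tag{1}$$

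where $z$ is the upper $\alpha/2$ point of the standard normal law. The coverage error of (1) is

$$e_n(T)=1-\alpha-P\left(|T-H|\le z\hat\sigma/\sqrt n\right).$$

The proofs in [3] show that both corrections are negligible to first order, so they do not distinguish the three intervals. Yet the simulations in [3], for the geometric distribution with ratio $1/2$, show that the corrected intervals cover more often. This raises two questions. How large is the gain, and could a better correction give more?

Later work includes an efficient estimator for $p_k=o(k^{-2})$ [6] and the exact asymptotic bias of $\hat H$ under regular variation [7]. Closest to our subject are the Berry–Esseen bounds of Yu and Miao [8] for all three estimators. These treat $\sigma$ as known and have rates slower than $n^{-1/4}$, which is too coarse to separate the intervals. We know of no earlier lower bound or asymptotic formula for $e_n$ on an infinite alphabet.

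This paper gives both. In regular smooth problems, two-sided intervals have coverage error $\mathcal O(1/n)$ [9]. Here the downward bias of $\hat\sigma^2$ causes an error of larger order, and we show that no choice of center compensates for it, even within a known one-parameter family. (For finite alphabets, $\hat\sigma^2$ is studied in [10].)

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. We set $\kappa=z\varphi(z)$ and $b_n(T)=n(H-\mathrm ET)$. Call a function $f$ on the nonnegative integers a *count correction* if $f(0)=0$ and $f(y)=f_\infty+\mathcal O(1/y)$ for some constant $f_\infty$, and put

$$\hat H_f=\hat H+\frac1n\Big\{\sum_kf(Y_k)-f(n)\Big\}.$$

The plug-in corresponds to $f=0$, and the Miller–Madow estimator to $f_{MM}(y)=1/2$ for $y\ge1$. By the computation in the proof of Lemma 5 of [3], the jackknife corresponds to

$$f_{JK}(1)=1,\qquad f_{JK}(y)=y-y(y-1)\ln\frac y{y-1}\quad(y\ge2),$$

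for which $f_\infty=1/2$.

Section 2 states the results. Section 3 applies them to the distribution simulated in [3], and Section 4 discusses their scope. All proofs are in Section 5.

## 2. Main Results

We describe the tail of $\mathbf p$ by Karlin's counting function [11] and a weighted version of it,

$$\nu(x)=\#\{k:p_k\ge1/x\},\qquad A(x)=\sum_{k:\,p_k\ge1/x}\ln(1/p_k).$$

The lower bound will be the quantity

$$d_n=\kappa\left(1-\mathrm E\hat\sigma^2/\sigma^2\right).$$

Our first result shows that $nd_n\to\infty$.

**Lemma 1.** *If $\sum_kp_k\ln^2p_k<\infty$, then*

$$n(\sigma^2-\mathrm E\hat\sigma^2)\ge\frac{A(n)}{256}-C_H\qquad\text{and}\qquad b_n(\hat H)\ge\frac{\nu(n)-1}{128},$$

*where $C_H$ is a continuous function of $H$ alone.*

### 2.1. Results for Arbitrary Estimators

Let $\mathbf p^{(\beta)}$ be the distribution proportional to $p_k^\beta$. Write $e_n(T;\beta)$ and $d_n(\beta)$ for the above quantities under $\mathbf p^{(\beta)}$. In the next theorem an estimator is any function of the sample, and it may use full knowledge of this family.

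**Theorem 1.** *Assume that $\sum_kp_k^{\beta_0}<\infty$ for some $\beta_0\in(0,1)$, and let $J\subset(\beta_0,\infty)$ be a compact interval of positive length.*

1. *We have $\inf_{\beta\in J}nd_n(\beta)\to\infty$.*
2. *There is a constant $C$ such that, for every $n$ and every estimator $T$,*
$$\sup_{\beta\in J}\{e_n(T;\beta)-d_n(\beta)\}\ge-C/n.$$
3. *For every sequence of estimators $T_n$, there is a dense $G_\delta$ set of $\beta\in(\beta_0,\infty)$ on which*
$$\limsup_{n\to\infty}\frac{e_n(T_n;\beta)}{d_n(\beta)}\ge1.$$

No such bound can hold at a prescribed $\beta$, since $T$ could be the constant equal to the entropy there. We say that an estimator *attains the bound* if $e_n\sim d_n$.

### 2.2. Results for the Miller–Madow and Jackknife Estimators

**Condition A.** *We have $\sum_kp_k^{\beta_0}<\infty$ for some $\beta_0\in(0,1/2)$, and either*

1. *$\nu(x)/\ln x\to\infty$ as $x\to\infty$, or*
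2. *$p_k=(1-q)q^{k-1}$ for some $q\in[1/2,1)$.*

The summability assumption is that of Proposition 1 in [3]. The two alternatives serve to control the discreteness of the sample. Set

$$\ell_k=1+\ln(1/p_k),\qquad\omega(\lambda)=\min(\lambda^{1/2},\lambda^{-1/2}),\qquad r_n=\nu(n)+\sum_k\ell_k\,\omega(np_k).$$

**Theorem 2.** *If Condition A holds and $f$ is a count correction, then*

$$d_n=\frac{\kappa}{n\sigma^2}\{A(n)+\mathcal O(r_n)\},\tag{2}$$

$$e_n(\hat H_f)=\frac{\kappa}{n\sigma^2}\left\{A(n)+(1+o(1))\,b_n(\hat H_f)^2+\mathcal O(r_n)\right\}.\tag{3}$$

*If $\hat\sigma^2$ is replaced in (1) by*

$$\tilde\sigma^2=\hat\sigma^2-\frac1n\sum_{k:\,Y_k>0}\ln\hat p_k,$$

*then (3) holds with the term $A(n)$ deleted.*

For smooth tails the remainder is negligible and the other terms are explicit. See [12] for regular variation.

**Proposition 1.** *Assume Condition A, and let $\nu(e^x)=V(x)+\mathcal O(1)$ for $x\ge0$, where $V'$ is continuous and regularly varying with index $a-1\ge0$. With $L=\ln n$,*

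$$A(n)\sim\frac a{a+1}LV(L),\qquad r_n=\mathcal O(V(L)),\qquad b_n(\hat H)\sim\frac{V(L)}2 .$$

*For $*\in\{MM,JK\}$, we have $b_n(\hat H_*)=(I_*+o(1))V'(L)+\mathcal O(1)$. Here $I_{JK}=1/2$ and $I_{MM}=(1+\ln2\pi-\gamma_E)/2\approx1.13$, with $\gamma_E$ Euler's constant.*

**Example 1.** *Let $p_k\propto\exp(-\beta k^\gamma)$, where $\beta>0$ and $0<\gamma<1$. Then $V(x)\sim(x/\beta)^{1/\gamma}$, so*

$$d_n\sim\frac{\kappa\,(\ln n)^{1+1/\gamma}}{(1+\gamma)\beta^{1/\gamma}\sigma^2n}.$$

*The plug-in has $e_n(\hat H)/d_n\to\infty$. For $*\in\{MM,JK\}$,*

$$\frac{e_n(\hat H_*)}{d_n}\longrightarrow\begin{cases}1,&\gamma>1/3,\\ 1+12I_*^2/\beta^3,&\gamma=1/3,\\ \infty,&\gamma<1/3.\end{cases}$$

For fixed $\gamma$, these distributions form a family of the kind in Theorem 1. Thus, when $\gamma>1/3$, no estimator improves on either classical correction by a constant factor throughout an interval of values of $\beta$. When $\gamma\le1/3$ both can be improved, and Theorem 1 remains sharp.

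**Proposition 2.** *For each $\gamma\in(0,1)$ there is a count correction $f$ such that, in Example 1, $e_n(\hat H_f)\sim d_n$ for every $\beta>0$.*

### 2.3. The Largest Possible Gain from the Jackknife

We next bound the gain of the jackknife over the plug-in. No regular variation is assumed.

**Theorem 3.** *If Condition A holds and $\vartheta<9$, then, for infinitely many $n$,*

$$|e_n(\hat H_{JK})|>\frac{\vartheta}{\ln^2n}\,|e_n(\hat H)|.$$

The constant 9 cannot be increased.

**Example 2.** *Let $p_k\propto e^{-x_k}$, where $x_k^3\ln x_k=k$. By Proposition 1,*

$$A(n)\sim\tfrac34L^4\ln L,\qquad b_n(\hat H)\sim\tfrac12L^3\ln L,\qquad b_n(\hat H_{JK})\sim\tfrac32L^2\ln L .$$

*Hence $e_n(\hat H_{JK})/e_n(\hat H)\sim9/\ln^2n$.*

## 3. The Geometric Distribution

Let $p_k=(1-q)q^{k-1}$ with $q\in[1/2,1)$, and put $\beta=\ln(1/q)$. Then $\sigma^2=\beta^2q/(1-q)^2$, and Proposition 1 applies with $V(x)=x/\beta$. Theorem 2 gives

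$$e_n(\hat H_{MM})\sim e_n(\hat H_{JK})\sim d_n\sim\frac{\kappa}{2\beta\sigma^2}\frac{\ln^2n}n,\qquad e_n(\hat H)\sim\Big(1+\frac1{2\beta}\Big)d_n .$$

The simulations in [3] use $q=1/2$ and $\alpha=0.05$. For these values we obtain the following.

| Center | Variance estimator | Limit of $ne_n/\ln^2n$ |
|---|---|---|
| $\hat H$ | $\hat\sigma^2$ | $\approx0.148$ |
| $\hat H_{MM}$ or $\hat H_{JK}$ | $\hat\sigma^2$ | $\approx0.086$ |
| $\hat H_{MM}$ or $\hat H_{JK}$ | $\tilde\sigma^2$ | $0$ |

This proves, for all large $n$, the ordering observed in [3]. The corrections reduce the bias from order $\ln n/n$ to $\mathcal O(1/n)$, but in the limit they remove only the fraction

$$\frac1{1+2\ln2}\approx0.419$$

of the coverage error. By Theorem 1, no other center does better by a constant factor throughout any interval of ratios in $[1/2,1)$. Using $\tilde\sigma$ with either correction reduces the error to $\mathcal O(\ln n/n)$.

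## 4. Discussion

Formula (3) divides the coverage error into a part due to the center and a part due to the width. Theorem 1 shows that the second part cannot be removed by changing the center. In Section 3, and in Example 1 with $\gamma>1/3$, the classical corrections already make the first part negligible. Further progress in those cases must come from the variance estimator.

Theorem 1 allows arbitrarily light tails, but Theorems 2 and 3 do not. For geometric ratios below $1/2$ and for lighter tails, we have not controlled the effects of discreteness. For irregular tails, $r_n$ need not be negligible in (3). Finally, in Section 3 the remainder $r_n$ is smaller than the main term only by a factor of order $\ln n$, so the limits in the table are not numerical predictions for small samples.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may depend on $\mathbf p$, $\alpha$, $f$ and $J$, but not on $n$ or $k$. Put $\lambda_k=np_k$ and $\xi_k=-\ln p_k-H$. Define

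$$F_\lambda(y)=y\ln(y/\lambda)-y+\lambda,\qquad G_\lambda(y)=y\ln^2(y/\lambda),$$

with the values at $y=0$ given by continuity. We use the elementary inequalities

$$\frac{(y-\lambda)^2}{2(y+\lambda)}\le F_\lambda(y)\le\frac{(y-\lambda)^2}\lambda,\qquad G_\lambda(y)\le\frac{(y-\lambda)^2}\lambda,\tag{4}$$

and the identities

$$n(\hat H-H)=\sum_k\{\xi_k(Y_k-\lambda_k)-F_{\lambda_k}(Y_k)\},\qquad\hat\sigma^2=\sum_k\hat p_k(\ln\hat p_k+H)^2-(\hat H-H)^2.\tag{5}$$

**Proof of Lemma 1.** Let $g_k=\mathrm EF_{\lambda_k}(Y_k)$, which lies in $[0,1]$ by (4). If $1/n\le p_k\le1/2$, then (4) and the Cauchy–Schwarz and Hölder inequalities give

$$4\lambda_kg_k\ge(\mathrm E|Y_k-\lambda_k|)^2\ge\frac{(\operatorname{Var}Y_k)^3}{\mathrm E(Y_k-\lambda_k)^4}\ge\frac{(\lambda_k/2)^3}{4\lambda_k^2}.$$

Thus $g_k\ge1/128$. The second claim follows, since $b_n(\hat H)=\sum_kg_k$.

Let $v(x)=x(\ln x+H)^2$. For $x\in[0,1]$ and $p\in(0,1)$,

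$$v(x)-v(p)-v'(p)(x-p)=\int_p^x2(\ln t+H+1)\,(x-t)\,\mathrm d\ln t .$$

With the orientation of the integral taken into account, $(x-t)\,\mathrm d\ln t$ is a positive measure of mass $F_p(x)$. Under it, the average of $\ln t$ is at most $\frac12\ln p$. This is clear if $x\le p$. If $x>p$, the weight $x-t$ is decreasing, so the average is at most $\frac12(\ln p+\ln x)$. Taking $x=\hat p_k$ and using (5), we get

$$n(\sigma^2-\mathrm E\hat\sigma^2)\ge\sum_k\{\ln(1/p_k)-2H-2\}g_k .$$

At most $e^{4H+4}$ letters have $\ln(1/p_k)<4H+4$. Every other term is at least $\frac12g_k\ln(1/p_k)$, which proves the first claim. □

The next proof derives a higher-order frequentist statement from a posterior expansion. This approach is classical; see, for example, [13].

**Proof of Theorem 1.** The distributions $\mathbf p^{(\beta)}$ form an exponential family with sufficient statistic $\ln p_X$. The function $\Lambda(\beta)=\ln\sum_kp_k^\beta$ is analytic on $(\beta_0,\infty)$, and $\Lambda''>0$. The entropy is $h=\Lambda-\beta\Lambda'$, and

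$$\mathrm dh/\mathrm d\beta=-\beta\Lambda'',\qquad\sigma^2=\beta^2\Lambda''.$$

On $J$, both $h$ and $\sigma^2$ are bounded, and $A(n)\ge(\nu(n)-1)\ln2\to\infty$ uniformly. Part 1 now follows from Lemma 1.

For part 2 we may take $n$ large. Index the family over $J$ by $h\in[h_1,h_2]$. The Fisher information for $h$ is $1/\sigma^2(h)$. Hence the Kullback–Leibler divergence satisfies, uniformly,

$$\mathrm{KL}(h',h)=\frac{(h-h')^2}{2\sigma^2(h')}+k_3(h')(h-h')^3+\mathcal O((h-h')^4),\qquad\mathrm{KL}(h',h)\ge c(h-h')^2,\tag{6}$$

with $k_3$ bounded. Give $h$ the prior density $\pi(h)\propto(h-h_1)^4(h_2-h)^4$, and let $\delta(h)$ be the distance from $h$ to $\{h_1,h_2\}$.

Let $\mathcal G$ be the event that the likelihood equation has a solution $\hat h\in[h_1,h_2]$ with $\delta(\hat h)\ge n^{-1/4}$. On $\mathcal G$, set $\varepsilon=1/(\sqrt n\,\delta(\hat h))$, so that $cn^{-1/2}\le\varepsilon\le n^{-1/4}$.

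By a fourth moment bound, the sample mean of $\ln p_{X_i}$ is within $cn^{-1/4}$ of its expectation with probability $1-\mathcal O(1/n)$, uniformly in $h$. Suppose this happens, with $c$ small. Then $\mathcal G$ occurs whenever $\delta(h)\ge2n^{-1/4}$. Also, on $\mathcal G$ we have $|\hat h-h|\le n^{-1/4}$, and so $\delta(\hat h)\ge\delta(h)/2$. The prior mass of $\{\delta<2n^{-1/4}\}$ is $\mathcal O(n^{-5/4})$, and $\int\pi/\delta^2<\infty$. Therefore, under the joint law of $h$ and the sample,

$$P(\mathcal G^c)+\mathrm E[\varepsilon^2;\mathcal G]\le C/n.\tag{7}$$

Fix a sample in $\mathcal G$ and put $x=\sqrt n(h-\hat h)/\sigma(\hat h)$. The likelihood is proportional to $\exp\{-n\mathrm{KL}(\hat h,h)\}$. Since $|\pi'|\le C\delta^3$ and $|\pi''|\le C\delta^2$,

$$\pi(h)/\pi(\hat h)=1+a_1x+\mathcal O(\varepsilon^2(1+x^4)),\qquad|a_1|\le C\varepsilon .$$

Together with (6), this shows that the posterior density of $x$ is

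$$\varphi(x)(1+a_1x+a_3x^3)+\mathcal O(\varepsilon^2e^{-cx^2}),\qquad|a_3|\le C\varepsilon.\tag{8}$$

The formula also holds outside the support, because there $|x|\ge c/\varepsilon$. By (8) and a Taylor expansion, the posterior mean of $\sigma^2(\hat h)/\sigma^2(h)$ is $1+\mathcal O(\varepsilon^2)$.

In terms of $x$, the interval (1) is $[m-y,m+y]$, where $y=z\hat\sigma/\sigma(\hat h)$ and $m$ is determined by $T$. Consider

$$\mathcal S=1\left[|T-h|\le z\hat\sigma/\sqrt n\right]-\kappa\hat\sigma^2/\sigma^2(h).$$

If $y$ exceeds a suitable constant $y_0>z$, then $\mathcal S\le0$. Otherwise, since the correction in (8) is odd,

$$\mathrm E[\mathcal S\mid X_1,\dots,X_n]\le\Psi(m,y)+C\varepsilon\min(|m|,1)+C\varepsilon^2,$$

where

$$\Psi(m,y)=\Phi(m+y)-\Phi(m-y)-\kappa y^2/z^2 .$$

On $\mathbb R\times[0,y_0]$, the function $\Psi$ has its unique maximum at $(0,z)$. The value there is $1-\alpha-\kappa>0$, and the Hessian is negative definite. Also, $\sup_y\Psi(m,y)\to0$ as $|m|\to\infty$. It follows that

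$$\Psi(m,y)\le1-\alpha-\kappa-c\min(m^2,1).$$

So the posterior mean of $\mathcal S$ is at most $1-\alpha-\kappa+C\varepsilon^2$ on $\mathcal G$, whatever $T$ may be. As $\mathcal S\le1$, (7) gives $\mathrm E\mathcal S\le1-\alpha-\kappa+C/n$. On the other hand,

$$\mathrm E[\mathcal S\mid h]=1-\alpha-\kappa+d_n-e_n(T).$$

Thus the prior mean of $e_n(T)-d_n$ is at least $-C/n$, which proves part 2.

For part 3, note that the law of the sample is continuous in $\beta$ in total variation, and that $\hat\sigma^2$ is bounded for fixed $n$. Hence $d_n(\beta)$ is continuous. Since (1) is closed, $e_n(T_n;\beta)$ is lower semicontinuous. For each $j\ge1$, the set

$$\bigcup_{n\ge j}\{\beta:e_n(T_n;\beta)>(1-1/j)\,d_n(\beta)\}$$

is therefore open, and it is dense by parts 1 and 2. Baire's theorem completes the proof. □

From now on we assume Condition A. For every $j\ge0$ it gives

$$\sum_k\ell_k^j\sqrt{p_k}<\infty,\qquad\sum_k\ell_k^j\min(1,\sqrt{\lambda_k})=o(\sqrt n),\qquad\nu(x)\ge\log_2x-C,\tag{9}$$

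the middle relation by dominated convergence. In particular, $\ln n=\mathcal O(r_n)$ and $r_n=o(\sqrt n)$. Note also that $\sum_k\min(1,\sqrt{\lambda_k})\le r_n$.

Fix $\tau\in\{0,1\}$ and write $\hat\sigma_0=\hat\sigma$ and $\hat\sigma_1=\tilde\sigma$. Define $\eta_k=\xi_k^2-2\xi_k-\sigma^2$ and

$$Q_k(y)=f(y)-F_{\lambda_k}(y),\qquad R_k(y)=G_{\lambda_k}(y)-2\xi_kF_{\lambda_k}(y)+\tau1[y>0]\ln(n/y).$$

Then $\sum p_k\xi_k=\sum p_k\eta_k=0$, and (5) becomes

$$n(\hat H_f-H)=\sum_k\{\xi_k(Y_k-\lambda_k)+Q_k(Y_k)\}-f(n),\tag{10}$$

$$n(\hat\sigma_\tau^2-\sigma^2)=\sum_k\{\eta_k(Y_k-\lambda_k)+R_k(Y_k)\}-n(\hat H-H)^2.\tag{11}$$

Let $N_k$ be independent Poisson variables with means $\lambda_k$, and put $S_k=(N_k-\lambda_k)/\sqrt{\lambda_k}$. A bar denotes centering at the Poisson mean, as in $\bar Q_k=Q_k-\mathrm EQ_k(N_k)$. The proof of Theorem 2 rests on three lemmas. In the first we drop the index $k$, and its statements about $Q$ hold for an arbitrary Poisson mean $\lambda>0$.

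**Lemma 2.**

1. *For $1\le j\le4$, we have $\mathrm E|Q(N)|^j\le C\min(1,\sqrt\lambda)$ and $\mathrm E|R(N)|^j\le C\ell^j\min(1,\sqrt\lambda)$.*
2. *If $\lambda\ge1$, then $\|Q(N)-f_\infty+S^2/2\|_2\le C\lambda^{-1/2}$ and $\mathrm ER(N)=-(1-\tau)\ln(1/p)+\mathcal O(1+\ell\lambda^{-1/2})$.*
3. *We have $|\operatorname{Cov}(Q(N),N)|\le C\omega(\lambda)$.*
4. *For real $\theta$, with $\chi=\mathrm Ee^{i\theta(N-\lambda)}$,*
$$\left|\mathrm E\big[\bar Q(N)e^{i\theta(N-\lambda)}\big]-\tfrac12\lambda\theta^2\chi\right|\le C\big(|\theta|\omega(\lambda)+\theta^2\sqrt\lambda+\lambda|\theta|^3\big).$$

**Proof.** For $y\ge1$,

$$|\ln(n/y)-\ln(1/p)|\le G_\lambda(y)^{1/2}.\tag{12}$$

If $\lambda\ge1$, each moment of $S$ is bounded, so part 1 follows from (4) and (12). If $\lambda<1$, use instead $F_\lambda(0)=\lambda$, $G_\lambda(0)=0$, $\mathrm EN^8\le C\lambda$, and the bound $F_\lambda(y)+G_\lambda(y)\le Cy^2\ln^2(e/\lambda)$ for $y\ge1$. For $\lambda<1$, parts 3 and 4 follow from part 1, the Cauchy–Schwarz inequality and $|e^{ix}-1|\le|x|$.

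Now let $\lambda\ge1$. Uniformly for $x\ge-1$, we have $(1+x)\ln(1+x)-x=x^2/2-x^3/6+\mathcal O(x^4)$. Also $\mathrm E(N+1)^{-2}\le2\lambda^{-2}$. Thus

$$F_\lambda(N)=\frac{S^2}2-\frac{S^3}{6\sqrt\lambda}+\mathcal O\Big(\frac{S^4}\lambda\Big),\qquad\|f(N)-f_\infty\|_2\le\frac C\lambda .$$

With (4) and (12), this gives part 2. Since $\mathrm ES^3=\lambda^{-1/2}$ and $\mathrm ES^4=3+1/\lambda$,

$$\operatorname{Cov}(F_\lambda(N),N)=\tfrac12-\tfrac16(3+1/\lambda)+\mathcal O(\lambda^{-1/2})=\mathcal O(\lambda^{-1/2}),$$

and part 3 follows.

For part 4, let $U=\{(N-\lambda)^2-N\}/(2\lambda)$. This variable has mean zero and is uncorrelated with $N$. Moreover,

$$\mathrm E\big[Ue^{i\theta(N-\lambda)}\big]=\tfrac12\lambda(e^{i\theta}-1)^2\chi=-\tfrac12\lambda\theta^2\chi+\mathcal O(\lambda|\theta|^3).$$

By part 2, the centered variable $\bar Q(N)+U$ has $L^2$ norm $\mathcal O(\lambda^{-1/2})$. Expanding the exponential to first order and using part 3, we obtain

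$$\left|\mathrm E\big[(\bar Q(N)+U)e^{i\theta(N-\lambda)}\big]\right|\le C|\theta|\omega(\lambda)+C\theta^2\sqrt\lambda .\qquad\square$$

**Lemma 3.** *We have $\mathrm E\big|\sum_k\bar R_k(Y_k)\big|^4=\mathcal O(n)$ and $\sum_k|\mathrm ER_k(Y_k)-\mathrm ER_k(N_k)|=\mathcal O(1)$. The same holds with $Q_k$ in place of $R_k$.*

**Proof.** The law of $(Y_k)$ is that of $(N_k)$ given $\sum N_k=n$. So, for $j=1,2$, the density of $(Y_k)_{k\ne j}$ with respect to $(N_k)_{k\ne j}$ is

$$\frac{P(N_j=n-\sum_{k\ne j}y_k)}{P(\sum_kN_k=n)}\le C,$$

by Stirling's formula. Treat the first letter and the remaining letters separately. The fourth moment is then at most

$$C\Big(\sum_k\mathrm ER_k(N_k)^2\Big)^2+C\sum_k\mathrm ER_k(N_k)^4,$$

which is $\mathcal O(n)$ by Lemma 2 and (9).

The density $\varrho_k$ of $Y_k$ with respect to $N_k$ is likewise bounded, uniformly in $k$. The total variation distance between these binomial and Poisson laws is at most $p_k$ [14]. Thus $\mathrm E(\varrho_k(N_k)-1)^2\le Cp_k$. By the Cauchy–Schwarz inequality, $|\mathrm ER_k(Y_k)-\mathrm ER_k(N_k)|\le C\ell_k\sqrt{p_k}$, which is summable. The proof for $Q_k$ is identical. □

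The next lemma uses Bartlett's formula for conditional characteristic functions [15], a standard tool for expansions in urn models [16]. Cramér's condition is not available here, and the smoothing comes from the quadratic terms. This effect is familiar from the theory of quadratic forms [17].

**Lemma 4.** *Let $\epsilon=\epsilon_n=\mathcal O(n^{-1/2})$ be nonrandom. Set $\zeta_k=\xi_k+\epsilon\eta_k$, $D_k=Q_k+\epsilon R_k$, $\sigma_\epsilon^2=\sum_kp_k\zeta_k^2$ and*

$$Z_\epsilon=n^{-1/2}\sum_k\{\zeta_k(Y_k-\lambda_k)+\bar D_k(Y_k)\}.$$

*There is an even polynomial $\Pi$, depending only on $\mathbf p$, such that*

$$\sup_x\left|P(Z_\epsilon\le\sigma_\epsilon x)-\Phi(x)-n^{-1/2}\Pi(x)\varphi(x)\right|=\mathcal O(r_n/n).$$

**Proof.** For real $t$ and $u$, put $s=t/\sqrt n$, $\theta_k=(t\zeta_k+u)/\sqrt n$ and

$$\chi_k=\mathrm Ee^{i\theta_k(N_k-\lambda_k)},\qquad\psi_k=\mathrm Ee^{i\theta_k(N_k-\lambda_k)+is\bar D_k(N_k)}.$$

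Let $\chi=\prod\chi_k$ and $\psi=\prod\psi_k$. Fourier inversion in $\sum N_k$ and Stirling's formula give

$$\mathrm Ee^{itZ_\epsilon}=\frac{1+\mathcal O(1/n)}{\sqrt{2\pi}}\int_{-\pi\sqrt n}^{\pi\sqrt n}\psi\,\mathrm du.\tag{13}$$

*Step 1: the region $|t|,|u|\le n^{1/20}$.* Put $w=1+|t|+|u|$. Since $|\theta_k|\le Cw(\ell_k+\ell_k^2/\sqrt n)/\sqrt n$, it follows from (9) that

$$\sum_k\left\{|\theta_k|\omega(\lambda_k)+\theta_k^2\sqrt{\lambda_k}+\lambda_k|\theta_k|^3+|\epsilon|\ell_k|\theta_k|\sqrt{\lambda_k}\right\}\le\frac{Cw^3r_n}{\sqrt n}.$$

Up to a constant, the last summand bounds $|\epsilon\,\mathrm E[\bar R_k(N_k)e^{i\theta_k(N_k-\lambda_k)}]|$. We also have $\sum_k\operatorname{Var}D_k(N_k)\le Cr_n$.

For a set $\mathcal I$ of letters, expand $\exp\{is\sum_{\mathcal I}\bar D_k(N_k)\}$ to first order, with an error of mean $\mathcal O(s^2r_n)$. Independence and part 4 of Lemma 2 yield

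$$\prod_{\mathcal I}\psi_k=\Big(1+\frac{is}2\sum_{\mathcal I}\lambda_k\theta_k^2\Big)\prod_{\mathcal I}\chi_k+\mathcal O\Big(\frac{|t|w^3r_n}n\Big).\tag{14}$$

We have $|\chi_k|=\exp\{-\lambda_k(1-\cos\theta_k)\}$. So, if $j$ and $k$ are fixed letters with $p_j\ne p_k$, then $|\chi_j\chi_k|\le Ce^{-cw^2}$. Apply (14) to one such pair and to its complement, which contains another such pair, and multiply. As $\sum\lambda_k\theta_k^2=\sigma_\epsilon^2t^2+u^2$, the result is

$$\psi=\chi\Big\{1+\frac{is}2(\sigma_\epsilon^2t^2+u^2)\Big\}+\mathcal O\Big(|t|e^{-cw^2}\frac{r_n}n+|t|w^7\frac{r_n^2}{n^2}\Big).$$

With $\mu_\epsilon=\sum p_k\zeta_k^3$, we also have

$$\chi=\exp\Big\{-\frac{\sigma_\epsilon^2t^2+u^2}2-\frac{i(\mu_\epsilon t^3+3\sigma_\epsilon^2t^2u+u^3)}{6\sqrt n}+\mathcal O\Big(\frac{w^4}n\Big)\Big\}.$$

Terms odd in $u$ integrate to zero. The range $|u|\le n^{1/20}$ therefore contributes to (13) the amount

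$$e^{-\sigma_\epsilon^2t^2/2}\Big\{1+\frac{it(1+\sigma_\epsilon^2t^2)}{2\sqrt n}-\frac{i\mu_\epsilon t^3}{6\sqrt n}\Big\}+\mathcal O\Big(e^{-ct^2}\frac{1+|t|r_n}n+|t|n^{2/5}\frac{r_n^2}{n^2}\Big).\tag{15}$$

*Step 2: the remaining region.* We claim that

$$|\psi|\le Cn^{-3/2}\quad\text{if }|t|\le n,\ \ |u|\le\pi\sqrt n,\ \ \max(|t|,|u|)>n^{1/20}.\tag{16}$$

Let $\|\theta\|$ be the distance from $\theta$ to $2\pi\mathbb Z$. For $\lambda_k\ge1$, put $\tilde\psi_k=\mathrm E\exp(i\theta_kN_k-isS_k^2/2)$. Then

$$|\psi_k|\le|\tilde\psi_k|+C|s|\big(\lambda_k^{-1/2}+\ell_kn^{-1/2}\big),\qquad|\tilde\psi_k|\le\frac{C(1+|s|)}{\|\theta_k\|\sqrt{\lambda_k}}.\tag{17}$$

The first bound comes from Lemma 2. The second follows by summation by parts, because the sequence $P(N_k=y)\exp\{-is(y-\lambda_k)^2/(2\lambda_k)\}$ has total variation at most $C(1+|s|)/\sqrt{\lambda_k}$. We consider three ranges of $s$, with constants $s_0<s_1$ chosen below.

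(a) *Let $|s|\le s_0$.* Fix 30 disjoint pairs of letters, with unequal probabilities within each pair. Choose $s_0$ so small that $|\theta_k|\le4$, and hence $\|\theta_k\|\ge|\theta_k|/2$, for these letters. One letter in each pair has $\sqrt n|\theta_k|\ge cn^{1/20}$. By (17), that letter has $|\psi_k|\le Cn^{-1/20}$, and (16) follows.

(b) *Let $s_1\le|s|\le\sqrt n$.* By (9), for large $n$ at least $\frac14\ln n$ letters have $\lambda_k\ge n^{3/4}$. For such a letter, restrict the sum defining $\psi_k$ to $|y-\lambda_k|\le100\sqrt{\lambda_k}$, at a cost of at most $10^{-4}$. In this range $s(f(y)-f_\infty)=o(1)$. Up to a constant, the rest of the phase is

$$\Theta(y)=\theta_ky-sF_{\lambda_k}(y)+s\epsilon R_k(y),\qquad\text{with}\quad\Theta''(y)=-(1+o(1))\,s/\lambda_k .$$

Van der Corput's test [18, Theorem 2.2] states that, if $\rho\le|\Theta''|\le2\rho\le1$ on an interval of length $l$, then the sum of $e^{i\Theta(y)}$ over its integers is $\mathcal O(l\rho^{1/2}+\rho^{-1/2})$. The Poisson weights are unimodal and are $\mathcal O(\lambda_k^{-1/2})$. Summation by parts thus gives

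$$|\psi_k|\le10^{-4}+o(1)+C\big(\sqrt{|s|/\lambda_k}+|s|^{-1/2}\big)\le e^{-6}$$

once $s_1$ and $n$ are large. This gives (16).

(c) *Let $s_0\le|s|\le s_1$.* Consider the $m=\nu(n^{19/20})$ letters with $\lambda_k\ge n^{1/20}$. Uniformly over these letters and over $s$ and $u$,

$$|\psi_k|\le(1+s^2)^{-1/4}+o(1).\tag{18}$$

To see this, pass to subsequences. If $\|\theta_k\|\sqrt{\lambda_k}\to\infty$, use (17). Otherwise, by (17) and the central limit theorem, the limit is at most $|\mathrm E\exp(iaS-isS^2/2)|$ for some real $a$ and a standard normal $S$. This is at most $(1+s^2)^{-1/4}$.

Under the first alternative of Condition A, $m/\ln n\to\infty$, so (18) gives (16).

Under the second, the letters considered are $1,\dots,m$, with $m\ge\frac{19}{20}\log_2n-C$. If $|s|\ge9$, then (18) gives $|\psi|\le3^{-m}$ for large $n$, and this is $\mathcal O(n^{-3/2})$ because $3^{19}>2^{30}$. If $s_0\le|s|\le9$, then

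$$\theta_{k+1}-\theta_k=s\ln(1/q)+o(1)$$

stays away from $2\pi\mathbb Z$, because $9\ln2<2\pi$. By (17), one of any two consecutive letters has $|\psi_k|=o(1)$, uniformly. This completes the proof of (16).

*Step 3: inversion.* The main term of (15) is the Fourier–Stieltjes transform of

$$x\mapsto\Phi(x/\sigma_\epsilon)+n^{-1/2}(\Pi_\epsilon\varphi)(x/\sigma_\epsilon),$$

where $\Pi_\epsilon$ is an even quadratic. Its coefficients are within $\mathcal O(n^{-1/2})$ of those of $\Pi=\Pi_0$. Let $\Delta(t)$ be the difference between $\mathrm Ee^{itZ_\epsilon}$ and this transform. By Esseen's inequality [19, XVI.3], the distribution functions differ by at most

$$C\int_{-n}^n\frac{|\Delta(t)|}{|t|}\,\mathrm dt+\frac Cn .$$

Lemma 3 gives $\mathrm E|Z_\epsilon|\le C$, so the range $|t|\le1/n$ contributes $\mathcal O(1/n)$. By (13), (15) and (16), the rest contributes

$$\mathcal O\Big(\frac{\ln n}n+\frac{r_n}n+n^{9/20}\frac{r_n^2}{n^2}\Big)=\mathcal O\Big(\frac{r_n}n\Big).\qquad\square$$

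**Proof of Theorem 2.** Put

$$b=f(n)-\sum_k\mathrm EQ_k(N_k),\qquad a=-\sum_k\mathrm ER_k(N_k).$$

By (10) and Lemmas 2 and 3,

$$b=b_n(\hat H_f)+\mathcal O(1),\qquad|b|\le Cr_n,\qquad a=(1-\tau)A(n)+\mathcal O(r_n)=o(\sqrt n).\tag{19}$$

Lemma 3 and (10), with $f=0$, also give $n\mathrm E(\hat H-H)^2=\mathcal O(1)$. Taking expectations in (11) with $\tau=0$ now proves (2).

The linear parts of (10) and (11) are sums of $n$ iid centered variables with finite fourth moments. By the Fuk–Nagaev inequality [20], such a sum exceeds $x$ in absolute value with probability at most $Cnx^{-4}+2e^{-cx^2/n}$. Combining this with Lemma 3, we find that the sums in (10) and (11), and also $n(\hat H-H)$, are $\mathcal O(\sqrt{n\ln n})$ with probability $1-\mathcal O(1/n)$. On this event,

$$\hat\sigma_\tau=\sigma+\frac1{2\sigma n}\sum_k\{\eta_k(Y_k-\lambda_k)+R_k(Y_k)\}+\mathcal O\Big(\frac{\ln n}n\Big).$$

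With $\epsilon_\pm=\mp z/(2\sigma\sqrt n)$, it follows that

$$\sqrt n(\hat H_f-H)\mp z\hat\sigma_\tau=Z_{\epsilon_\pm}\mp z\sigma-\frac{b+\epsilon_\pm a}{\sqrt n}+\mathcal O\Big(\frac{\ln n}n\Big).$$

Let $\Phi_n=\Phi+n^{-1/2}\Pi\varphi$, which has a uniformly bounded derivative. By Lemma 4, the coverage probability is $\Phi_n(x_+)-\Phi_n(x_-)+\mathcal O(r_n/n)$, where

$$x_\pm=\frac{\pm z\sigma+n^{-1/2}(b+\epsilon_\pm a)}{\sigma_{\epsilon_\pm}} .$$

We have $\sigma/\sigma_{\epsilon_\pm}=1\pm c_1n^{-1/2}+\mathcal O(1/n)$ for a real constant $c_1$. So, by (19),

$$x_\pm=\pm z'+y+\mathcal O(r_n/n),\qquad z'=z\Big(1-\frac a{2\sigma^2n}\Big),\qquad y=\frac{b/\sigma+c_1z}{\sqrt n}=o(1).$$

Since $\Pi\varphi$ is even, its contribution is $\mathcal O(n^{-1/2}|x_++x_-|)=\mathcal O(r_n/n)$. Finally,

$$\begin{aligned}\Phi(z'+y)-\Phi(-z'+y)&=2\Phi(z')-1-z'\varphi(z')y^2+\mathcal O(y^4)\\&=1-\alpha-\frac\kappa{n\sigma^2}\{a+(1+o(1))b^2+\mathcal O(r_n)\}.\end{aligned}$$

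In view of (19), the case $\tau=0$ is (3), and the case $\tau=1$ is the claim about $\tilde\sigma$. □

**Proof of Proposition 1.** For $N$ Poisson with mean $\lambda$, let $g_f(\lambda)=\mathrm E[F_\lambda(N)-f(N)]$. By (19),

$$b_n(\hat H_f)=\sum_kg_f(\lambda_k)+\mathcal O(1).\tag{20}$$

(For $f=0$, see also Lemma 3.1 of [7].) The derivative $\partial_\lambda F_\lambda(N)$ has mean zero, so Lemma 2 gives

$$g_f(\lambda)=(\tfrac12-f_\infty)1[\lambda\ge1]+\mathcal O(\omega(\lambda)),\qquad\lambda g_f'(\lambda)=-\operatorname{Cov}(Q(N),N)=\mathcal O(\omega(\lambda)).\tag{21}$$

Let $h$ be absolutely continuous with $|h(y)|+|h'(y)|\le Ce^{-|y|/3}$. Write $\sum_kh(\ln\lambda_k)=\int h(L-x)\,\mathrm d\nu(e^x)$, and integrate the bounded difference $\nu(e^x)-V(x)$ by parts. As $V'$ grows at most polynomially,

$$\sum_kh(\ln\lambda_k)=\int_{-L/2}^{L/2}h(y)V'(L-y)\,\mathrm dy+\mathcal O(1)=V'(L)\Big\{\int h+o(1)\Big\}+\mathcal O(1).\tag{22}$$

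The last step uses dominated convergence.

Karamata's theorem [12] gives $LV'(L)\sim aV(L)$ and

$$A(n)=L\nu(n)-\int_0^L\nu(e^x)\,\mathrm dx\sim\frac a{a+1}LV(L).$$

We have $\ell_k\omega(\lambda_k)\le CLe^{-|\ln\lambda_k|/3}$, and $L=\mathcal O(V(L))$ by (9). So (22) with $h(y)=e^{-|y|/3}$ gives $r_n=\mathcal O(V(L))$. With (20) and (21), it also gives $b_n(\hat H)\sim V(L)/2$.

When $f_\infty=1/2$, we may take $h(y)=g_f(e^y)$ in (22). It remains to evaluate $I_f=\int_0^\infty g_f(\lambda)\,\mathrm d\lambda/\lambda$. For $y\ge1$,

$$y\{F_\lambda(y)-F_\lambda(y-1)\}=y\ln(y/\lambda)-f_{JK}(y).$$

Taking Poisson means gives $\lambda g_0'(\lambda)=g_{f_{JK}}(\lambda)$. Thus $I_{JK}=g_0(\infty)-g_0(0+)=1/2$. Since $\int_0^\infty P(N=y)\,\mathrm d\lambda/\lambda=1/y$, Stirling's formula gives

$$I_{MM}-I_{JK}=\sum_{y\ge1}\frac{f_{JK}(y)-\frac12}y=\lim_{m\to\infty}\Big(m-m\ln m+\ln m!-\sum_{y\le m}\frac1{2y}\Big)=\frac{\ln2\pi-\gamma_E}2.\qquad\square$$

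**Proof of Proposition 2.** Fix an integer $m\ge1/\gamma$ and let

$$f(y)=f_{MM}(y)+\sum_{j=1}^ma_j1[y=j].$$

For $|s|<1/2$,

$$\int g_f(e^y)e^{sy}\,\mathrm dy=\int g_{f_{MM}}(e^y)e^{sy}\,\mathrm dy-\sum_{j=1}^ma_j\frac{\Gamma(j+s)}{j!}.$$

The ratio $\Gamma(j+s)/\Gamma(1+s)$ is a polynomial of degree $j-1$. We can therefore choose the $a_j$ so that the right side is $\mathcal O(s^m)$ at zero. Then $\int y^jg_f(e^y)\,\mathrm dy=0$ for $0\le j<m$.

For large $x$ we may take $V(x)=((x-x_0)/\beta)^{1/\gamma}$, with $x_0$ constant, and then $V^{(m+1)}$ is bounded. Expanding $V'(L-y)$ to order $m-1$ in the first integral of (22) gives $b_n(\hat H_f)=\mathcal O(1)$. The claim follows from Theorem 2 and Proposition 1. □

**Proof of Theorem 3.** Let $M_n=b_n(\hat H)$. By the definition of the jackknife,

$$b_n(\hat H_{JK})=n(M_n-M_{n-1}).$$

Suppose that the conclusion fails, and choose $a\in(2,3)$ with $a^2>\vartheta$. By Theorem 2, for all large $n$,

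$$n^2(M_n-M_{n-1})^2+\tfrac12A(n)\le\frac{a^2M_n^2}{\ln^2n}+Cr_n.\tag{23}$$

We will deduce that $\nu(x)=o(\ln x)$, contrary to (9).

We first bound $r_n$ on average. Group the letters by the least integer $j\ge0$ with $p_k\ge e^{-j}/x$. For $i=0,1$ and $x\ge2$, this gives

$$\sum_k\ell_k^i\min(1,\sqrt{xp_k})\le C\sum_{j\ge0}(j+\ln x)^ie^{-j/2}\nu(xe^j).\tag{24}$$

Also, $\sum_{n\le x}\omega(np)/n\le C\min(1,\sqrt{xp})$. Consequently, for $0\le\delta\le1/4$ and $1\le\mu\le3$,

$$\nu(x)\le Kx^\delta\ln^\mu x\ \text{ for all }x\ge2\quad\Longrightarrow\quad\sum_{n\le x}\frac{r_n}n\le CKx^\delta\ln^{\mu+1}x,\tag{25}$$

with $C$ independent of $K$, $\delta$ and $\mu$.

By (23), for large $n$,

$$\Big(1-\frac a{n\ln n}\Big)M_n\le M_{n-1}+\frac{C\sqrt{r_n}}n .$$

The partial products of the factors on the left are of order $\ln^{-a}n$. Iterating and using Lemma 1, we get

$$\frac{\nu(n)}{\ln^an}\le C+C\sum_{j=2}^n\frac{\sqrt{r_j}}{j\ln^aj}.\tag{26}$$

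Let $K_\delta=\sup_{x\ge2}\nu(x)/(x^\delta\ln^ax)$. Since $r_j=o(\sqrt j)$, (26) shows that $K_{1/4}<\infty$.

Split the sum in (26) into the blocks $2^{m-1}<\ln j\le2^m$, $m\ge0$. By the Cauchy–Schwarz inequality and (25), block $m$ contributes at most

$$C\sqrt{K_\delta}\,n^{\delta/2}\,2^{m(1-a/2)}.$$

As $a>2$, these bounds are summable in $m$. Hence $K_{\delta/2}\le C+C\sqrt{K_\delta}$, with $C$ independent of $\delta\le1/4$. The numbers $K_{1/4},K_{1/8},\dots$ are therefore bounded, and so $\nu(x)=\mathcal O(\ln^ax)$.

Now suppose that $\nu(x)=\mathcal O(\ln^\mu x)$ for some $\mu\in[1,a]$. Then $M_n=\mathcal O(\ln^\mu n)$ by (20), (21) and (24). Divide (23) by $n$, sum over $x<n\le x^2$, and apply (25) to get

$$A(x)\ln x\le C\left(\ln^{2\mu-1}x+\ln^{\mu+1}x\right).$$

With $\mu'=\mu-(3-a)>0$, it follows that

$$\nu(x)-\nu(\sqrt x)\le\frac{2A(x)}{\ln x}\le C\ln^{\mu'}x .$$

Summing over $x,x^{1/2},x^{1/4},\dots$ gives $\nu(x)=\mathcal O(\ln^{\mu'}x)$. Starting from $\mu=a$, finitely many such steps bring the exponent below 1. This is the required contradiction. □
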